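\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\sq}{sq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcounter{rem}
\newenvironment{remark}{\refstepcounter{rem}\par\medskip\noindent
  \textbf{Remark~\arabic{rem}.} }{\par\medskip}
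\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the rate of convergence of convolutional
neural network image classifiers in a rotationally symmetric model\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}

\noindent
\textbf{Abstract}\\
Kohler and Walter bounded the excess misclassification risk of least squares
convolutional neural network classifiers in a rotationally symmetric
hierarchical max-pooling model. A short proof of their theorem is given, for
the same classifier and under the same assumptions. It rests on the observation
that, up to a multiple of the resolution-dependent error term in the theorem,
the a posteriori probability is the maximum over the pixels of one smooth
function of a single gray scale value. Consequently the network has to imitate
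neither the rotations nor the hierarchy, and no approximation theorem for deep
networks has to be quoted. The bound obtained is slightly sharper than the
original one.

\vspace*{0.2cm}
\noindent\textit{AMS classification:} Primary 62G05; secondary 62G20.

\vspace*{0.2cm}
\noindent\textit{Key words and phrases:} Convolutional neural networks, image
classification, max-pooling, rate of convergence, rotational symmetry.

\section{Introduction}
The class of an image often depends on whether it shows a certain object, but
not on the position or the orientation of that object. \citet{KW} proposed a
statistical model for this situation. They proved that in this model
classifiers based on convolutional neural networks (CNNs) satisfy a risk bound
in which, apart from a discretization error, the number of pixels enters only
logarithmically. The purpose of this article is to give a much simpler proof of
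that result.

\subsection{Image classification}
Put $C_h=[-h/2,h/2]^2$, and write $[0,1]^{C_h}$ for the continuous functions
from $C_h$ to $[0,1]$, with the Borel $\sigma$-algebra of the supremum norm. An
image is an element $\phi$ of $[0,1]^{C_1}$. At resolution $\lambda\in\N$ one
sees only its pixels $g_\lambda(\phi)=(\phi(\bu))_{\bu\in G_\lambda}$, where
\begin{equation}\label{grid}
G_\lambda=\left\{\left(\frac{i-1/2}{\lambda}-\frac12,\
\frac{j-1/2}{\lambda}-\frac12\right):\ i,j\in\{1,\dots,\lambda\}\right\}.
\end{equation}
Consider independent copies $(\Phi_1,Y_1),\dots,(\Phi_n,Y_n)$ of a pair
$(\Phi,Y)$ consisting of a random image and its label $Y\in\{0,1\}$. The
functional a posteriori probability is $\eta(\phi)=\PROB\{Y=1\mid\Phi=\phi\}$.
A classifier $f_n:[0,1]^{G_\lambda}\to\{0,1\}$, computed from the data
$(g_\lambda(\Phi_i),Y_i)$, $i=1,\dots,n$, is judged by its excess risk
\[
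\mathcal{E}(f_n)=\PROB\{f_n(g_\lambda(\Phi))\neq Y\}
-\min_{f:[0,1]^{G_\lambda}\to\{0,1\}}\PROB\{f(g_\lambda(\Phi))\neq Y\}.
\]

\subsection{Main results}
Theorem 1 of \citet{KW} bounds the excess risk of a least squares CNN
classifier by a constant times
\[
\sqrt{\log(\lambda)\cdot(\log n)^4\cdot n^{-\frac{2p}{2p+4}}+\epsilon_\lambda}.
\]
Here $p$ is the smoothness of the model, and $\epsilon_\lambda$ is the error
made when one of the smallest subparts of the model is replaced by a nearby
gray scale value. We prove this theorem with the smaller bound
$\sqrt{\log(n\lambda)}\cdot n^{-p/(2p+4)}+\epsilon_\lambda$.

The new idea is to apply the assumption defining $\epsilon_\lambda$ repeatedly
along a line segment. In this way all subparts of a window can be replaced by
the \emph{same} pixel, the one at its center. A constant window does not change
under rotation, and we obtain
\begin{equation}\label{idea}
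\eta(\phi)=\max_{\bu}\Gamma(\phi(\bu))+O(\epsilon_\lambda)
\end{equation}
for a smooth function $\Gamma$ of one variable, with $\bu$ ranging over the
inner grid points. A CNN approximates the right-hand side by treating each
pixel separately and then pooling.

\subsection{Discussion of related results}
The hierarchical max-pooling model is due to \citet{KKW}. Variants were studied
by \citet{KL20} and \citet{Wa21}; see also the thesis \citet{Wa23}. The only
earlier proof of the theorem known to us is that of \citet{KW}, and all
references to that paper are to its arXiv version. There the angle is
discretized, a rotated quadtree is rounded to the grid for every angle, and the
resulting discrete model is rebuilt node by node in parallel CNNs. Each node is
a function of four variables that must be approximated with error $L^{-p/2}$ at
depth $L$, for which the theorem of \citet{KL21} on very deep networks is used.
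The estimation error is then treated by a VC dimension bound, its conversion
into a covering number bound, and an oracle inequality for truncated least
squares estimates.

With \eqref{idea}, the discrete model and its CNN representation disappear.
Moreover, in one variable the error $L^{-p/2}$ is reached by a direct
construction. For the estimation error we count the rounded outputs of the
networks, after which only maxima over finite sets have to be bounded. We quote
three textbook facts, stated in Section~\ref{proofs}: Warren's bound on sign
patterns, Hoeffding's maximal inequality and symmetrization. No result about
neural networks is quoted in the proof.

Apart from \eqref{idea}, the techniques are known. Lemma~\ref{uni} uses the
squaring network of \citet{Ya}, which is built on the sawtooth functions of
\citet{Te}; for polynomials at constant width see \citet{PGEB}. Registers and
running maxima in narrow networks appear in \citet{KiLy} and \citet{Ha},
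polynomials are obtained from iterated powers in \citet{Mh}, and our maximum of
penalized Taylor polynomials is a variant of the envelope of \citet{Mc}.
Lemma~\ref{count} is the layerwise partition argument of \citet{BMM} and
\citet{BHLM}, with pooling handled by pairwise comparisons as in \citet{KKW}
and \citet{KW}. The last step starts from the usual basic inequality for least
squares, cf.\ \citet{vdG}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the
maximum norm. The ReLU function $\sigma(x)=\max\{x,0\}$ acts on vectors
componentwise. Given $p>0$, let $q=\lceil p\rceil-1$. A function
$g:\R^d\to\R$ is $(p,C)$-smooth if all its partial derivatives $\partial g$ of
order $q$ exist and satisfy
$|\partial g(\bx)-\partial g(\bz)|\le C\|\bx-\bz\|^{p-q}$ on $\R^d$. With
$R_\alpha$ the rotation of $\R^2$ by the angle $\alpha$, we put
\[
\phi_{\bv,\alpha}(\bz)=\phi(\bv+R_\alpha\bz).
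\]
The argument of a functional on $[0,1]^{C_h}$ is always understood to be
restricted to $C_h$. Finally, $x\lesssim y$ means $x\le\gamma^l\cdot y$, where
$l\geq1$ is the level of the model and $\gamma$ depends only on the constants
$p,C,c,c_1,c_2$ of Theorem~\ref{main}.

\subsection{Outline of the paper}
Sections~\ref{model} and~\ref{cnn} recall the model and the classifier.
Section~\ref{result} states the theorem, and Section~\ref{proofs} contains its
complete proof.

\section{The rotationally symmetric hierarchical max-pooling model}
\label{model}
The following is Definition 2 of \citet{KW} in our notation. Let
$\be_1=(-1,-1)$, $\be_2=(1,-1)$, $\be_3=(-1,1)$ and $\be_4=(1,1)$.

\begin{definition}\label{def}
Let $l\in\N$, $0<h\le1/\sqrt2$ and $h/\sqrt2\le b\le1/2$. Put $h_k=2^{k-l}h$
for $k\in\Z$ and $S=[-1/2+b,1/2-b]^2$. The function $\eta$ satisfies a
\textbf{$(p,C)$-smooth rotationally symmetric hierarchical max-pooling model of
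level $l$, width $h$ and border distance $b$} if
\[
\eta(\phi)=\sup_{\bv\in S}\ \sup_{\alpha\in[0,2\pi]}f_{l,1}(\phi_{\bv,\alpha})
\qquad(\phi\in[0,1]^{C_1})
\]
for functionals $f_{k,s}:[0,1]^{C_{h_k}}\to[0,1]$ $(0\le k\le l$,
$1\le s\le4^{l-k})$ which for $k\ge1$ obey
\[
f_{k,s}(\psi)=g_{k,s}\Big(\big(f_{k-1,4(s-1)+j}
(\psi(\,\cdot+h_{k-2}\be_j))\big)_{j=1,\dots,4}\Big)
\]
with $(p,C)$-smooth functions $g_{k,s}:\R^4\to[0,1]$.
\end{definition}

\section{Convolutional neural network image classifiers}
\label{cnn}
A CNN with $L$ layers, channel numbers $k_0=1,k_1,\dots,k_L$ and odd filter
sizes $M_1,\dots,M_L$ maps $\bx\in[0,1]^{G_\lambda}$ to vectors
$o^{(r)}_\bu\in\R^{k_r}$, $\bu\in G_\lambda$, by $o^{(0)}_\bu=x_\bu$ and
\begin{equation}\label{conv}
o^{(r)}_\bu=\sigma\Bigg(\bw^{(r)}+
\sum_{\substack{\bj\in\Z^2:\ \|\bj\|_\infty<M_r/2,\\ \bu+\bj/\lambda\in G_\lambda}}
\bW^{(r)}_\bj\,o^{(r-1)}_{\bu+\bj/\lambda}\Bigg)\qquad(r=1,\dots,L).
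\end{equation}
Its output is $\max_{\bu\in G_{\lambda,B}}\bw_{out}^\top o^{(L)}_\bu$, where
$G_{\lambda,B}$ consists of the points in \eqref{grid} with
$i,j\in\{B+1,\dots,\lambda-B\}$. The weights
$\bW^{(r)}_\bj\in\R^{k_r\times k_{r-1}}$, $\bw^{(r)}\in\R^{k_r}$ and
$\bw_{out}\in\R^{k_L}$ are unrestricted.

Let $\F$ be the class of all functions $g_{net}(f_1(\bx),\dots,f_t(\bx))$,
where $f_1,\dots,f_t$ are outputs of such CNNs and $g_{net}:\R^t\to\R$ is a
fully connected ReLU network with $L_{net}\ge0$ hidden layers of $r_{net}$
neurons and an affine output. The classifier is
\begin{equation}\label{ls}
f_n(\bx)=\IND_{\{\eta_n(\bx)\ge1/2\}},\qquad
\eta_n\in\mathop{\mathrm{arg\,min}}_{f\in\F}\
\frac1n\sum_{i=1}^n|Y_i-f(g_\lambda(\Phi_i))|^2 .
\end{equation}
Like \citet{KW}, we take the existence of a (measurable) minimizer for granted.

\section{Main result}
\label{result}
Besides Definition~\ref{def}, \citet{KW} impose two conditions on the
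functionals $f_{0,s}$, $s=1,\dots,4^l$. In both, $x\cdot1$ is the constant
function on $C_{h_0}$ with value $x$.

\begin{assumption}\label{a1}
There are $(p,C)$-smooth functions $g_{0,s}:\R\to[0,1]$ with
$g_{0,s}(x)=f_{0,s}(x\cdot1)$ for $x\in[0,1]$.
\end{assumption}

\begin{assumption}\label{a2}
Put $V=[-1/2+h_0/\sqrt2,\,1/2-h_0/\sqrt2]^2$. There are
$\epsilon_\lambda\in[0,1]$, a number $c>1$ with
$h_0\le\min\{c\sqrt2/\lambda,1/\sqrt2\}$, and a measurable set $A$ with
$\PROB\{\Phi\in A\}=1$ such that
\[
|f_{0,s}(\phi_{\bv,\alpha})-f_{0,s}(\phi(\bz)\cdot1)|\le\epsilon_\lambda
\]
for all $s$, $\phi\in A$, $\alpha\in[0,2\pi]$, $\bv\in V$ and $\bz\in C_1$ with
$\|\bv-\bz\|_\infty\le c/\lambda$.
\end{assumption}

\begin{theorem}\label{main}
Let $n,l,\lambda\in\N$ with $n\ge2$, let $p\ge1$ and $C>0$, and suppose that
\[
\lambda\ge2^l+2l-1,\qquad 0<h\le\frac{2^l}{\sqrt2\,\lambda},\qquad
b=\frac{2^l+2l-1}{2\lambda}.
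\]
Let $\eta$ satisfy Definition~\ref{def} and Assumptions~\ref{a1} and~\ref{a2}.
For arbitrary $c_1>0$ and $c_2\in\N$ put
\begin{gather*}
L_n=\lceil c_1n^{2/(2p+4)}\rceil,\qquad L=\frac{4^{l+1}-1}{3}(L_n+1),\qquad
t=\left\lceil\frac{2^{l-1/2}\pi}{c-1}\right\rceil,\\
B=2^{l-1}+l-1,\qquad L_{net}=\lceil\log_2t\rceil,\qquad r_{net}=3t,\qquad
k_1=\dots=k_L=5\cdot4^{l-1}+c_2 .
\end{gather*}
Divide the $L$ layers into consecutive blocks $k=0,\dots,l$ of lengths
$4^{l-k}(L_n+1)$, and use the filter size $M_r=\IND_{\{k>1\}}2^{k-1}+3$ in
block $k$. Then the classifier \eqref{ls} satisfies
\begin{align}
\mathcal{E}(f_n)
&\le c_3\cdot\Big(\sqrt{\log(n\lambda)}\cdot n^{-\frac{p}{2p+4}}
+\epsilon_\lambda\Big)\label{new}\\
&\le3c_3\cdot\sqrt{\log(\lambda)\cdot(\log n)^4\cdot n^{-\frac{2p}{2p+4}}
+\epsilon_\lambda},\label{old}
\end{align}
where $c_3=\gamma^l$ and $\gamma$ depends only on $p,C,c,c_1,c_2$.
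\end{theorem}

\begin{remark}
Inequality \eqref{old}, for sufficiently large $c_1$ and $c_2$, is Theorem 1 of
\citet{KW}. As there (see their Remark 3), the constant is independent of $n$
and $\lambda$ and polynomial in $2^l$.
\end{remark}

\begin{remark}
The proof also shows a limitation of the hypotheses. At the accuracy of the
theorem, $\eta$ depends only on which gray scale values occur in the inner part
of the image, and not on how they are arranged. The reduction \eqref{idea}
costs a factor $2^l$ in front of $\epsilon_\lambda$, which $c_3$ absorbs. The
rotated quadtrees of \citet[Lemma 2]{KW} avoid this factor, so they keep their
interest as an approximation result for large windows.
\end{remark}

\section{Proofs}
\label{proofs}
The hypotheses of Theorem~\ref{main} are in force throughout. We use the
following standard facts.
\begin{itemize}
\item[(F1)] If $P_1,\dots,P_m$ are polynomials of degree at most $D\ge1$ on
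$\R^W$ and $m\ge W$, then $(\IND_{\{P_i(\bw)>0\}})_{i\le m}$ takes at most
$2(2emD/W)^W$ values (\citealp{War}; \citealp[Theorem 8.3]{AB}). Listing each
polynomial $W$ times gives the bound $(11mD)^W$ for every $m\ge1$.
\item[(F2)] If $\xi_1,\dots,\xi_n$ are independent and centered with
$|\xi_i|\le1$, and $\ba$ ranges over at most $N$ vectors with
$\frac1n\sum_ia_i^2\le1$, then
$\EXP\max_\ba|\frac1n\sum_i\xi_ia_i|\le\sqrt{2\log(2N)/n}$
\citep[Lemma 2.2 and Section 2.5]{BLM}.
\item[(F3)] If $\chi$ ranges over a uniformly bounded class of functions and
$\xi_1,\dots,\xi_n$ are independent uniform signs, independent of the sample,
then
$\EXP\sup_\chi|\EXP\chi(\Phi)-\frac1n\sum_i\chi(\Phi_i)|
\le2\,\EXP\sup_\chi|\frac1n\sum_i\xi_i\chi(\Phi_i)|$
\citep[Lemma 2.3.1]{VW}.
\end{itemize}
The random suprema below are suprema of Borel functions over a
finite-dimensional weight vector, and are therefore universally measurable.

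\subsection{An approximation result}

\begin{lemma}\label{approx}
There is an $\bar f\in\F$ with
$|\bar f(g_\lambda(\phi))-\eta(\phi)|\lesssim L^{-p/2}+\epsilon_\lambda$ for
all $\phi\in A$.
\end{lemma}

This will follow at once from the next two lemmas. The first is the precise
form of \eqref{idea}.

\begin{lemma}\label{pixel}
There is a $(p,K)$-smooth function $\Gamma:\R\to[0,1]$ with $1\le K\lesssim1$
such that
\[
\Big|\eta(\phi)-\max_{\bu\in G_{\lambda,B}}\Gamma(\phi(\bu))\Big|
\lesssim\epsilon_\lambda\qquad(\phi\in A).
\]
\end{lemma}

\begin{pf}
Let $H:\R^{4^l}\to[0,1]$ be the composition of the functions $g_{k,s}$,
$k\ge1$, along the tree of Definition~\ref{def}. Unfolding the recursion gives
\begin{equation}\label{flat}
f_{l,1}(\phi_{\bv,\alpha})
=H\Big(\big(f_{0,s}(\phi_{\bv+R_\alpha\ba_s,\alpha})\big)_{s\le4^l}\Big),
\end{equation}
where the $\ba_s$ are the centers of the $4^l$ squares of side $h_0$ that tile
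$C_h$. In particular, $\|\ba_s\|\le(h-h_0)/\sqrt2\le(2^l-1)/(2\lambda)$. Define
\[
\Gamma(x)=H\big(g_{0,1}(x),\dots,g_{0,4^l}(x)\big).
\]

\textit{Step 1: Smoothness.} Let $g$ be a $[0,1]$-valued $(p,C)$-smooth
function on $\R$ or $\R^4$. In this step all bounds depend only on $p$ and $C$.
By Taylor's theorem, the Taylor polynomial of $g$ of degree $q$ at any point is
bounded on the unit cube around that point, so its coefficients are bounded.
Hence $g$ has a Lipschitz constant $\Lambda=\Lambda(p,C)$ with respect to
$\|\cdot\|_\infty$ (for $p=1$ this holds by definition), and its derivatives of
order at most $q$ are bounded and H\"older continuous with exponent $p-q$. By
the chain rule there is thus a $\kappa=\kappa(p,C)\ge1$ such that
$g(u_1,\dots,u_4)$ is $(p,\kappa^pC)$-smooth for all such functions $g$ on
$\R^4$ and $u_1,\dots,u_4$ on $\R$. Dividing the argument by $\kappa$ makes
this composition $(p,C)$-smooth again. By induction over the levels,
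$\Gamma(\cdot/\kappa^l)$ is $(p,C)$-smooth, so we can take
$K=\max\{1,\kappa^{lp}C\}$. Also, $H$ has the Lipschitz constant $\Lambda^l$.

\textit{Step 2: Moving all subparts to one pixel.} Fix $\phi\in A$, an angle
$\alpha$, an index $s$, and $\bu,\bv\in S$ with
$\|\bu-\bv\|_\infty\le1/(2\lambda)$. Put $\bz_0=\bv+R_\alpha\ba_s$ and
$J=2^{l-1}$. Then $\|\bz_0-\bu\|_\infty\le J/\lambda$, and both $\bz_0$ and
$\bu$ lie in $V$ because $b\ge h/\sqrt2$. Let $\bz_0,\bz_1,\dots,\bz_J=\bu$ be
equally spaced on the segment between them. These points lie in the convex set
$V$, and consecutive ones differ by at most $1/\lambda$ in the maximum norm. By
Assumptions~\ref{a1} and~\ref{a2}, consecutive terms of the sequence
\[
f_{0,s}(\phi_{\bz_0,\alpha}),\ \ g_{0,s}(\phi(\bz_1)),\ \
f_{0,s}(\phi_{\bz_1,\alpha}),\ \ g_{0,s}(\phi(\bz_2)),\ \ \dots,\ \
g_{0,s}(\phi(\bz_J))
\]
differ by at most $\epsilon_\lambda$. There are $2^l$ terms, so
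$|f_{0,s}(\phi_{\bv+R_\alpha\ba_s,\alpha})-g_{0,s}(\phi(\bu))|
\le2^l\epsilon_\lambda$. This holds for every $s$, and \eqref{flat} yields
\begin{equation}\label{key}
|f_{l,1}(\phi_{\bv,\alpha})-\Gamma(\phi(\bu))|\le(2\Lambda)^l\epsilon_\lambda .
\end{equation}
Since $b=(B+1/2)/\lambda$, the set $G_{\lambda,B}$ is a grid of mesh
$1/\lambda$ in $S$ containing the corners of $S$. So for each $\bv\in S$ some
$\bu\in G_{\lambda,B}$ is admissible in \eqref{key}, and for each
$\bu\in G_{\lambda,B}$ the point $\bv=\bu$ is admissible. Taking suprema
proves the lemma.
\end{pf}

In the second lemma, $c_4,\dots,c_7$ are positive constants depending only on
$p$.

\begin{lemma}\label{uni}
Let $\Gamma:\R\to[0,1]$ be $(p,K)$-smooth with $K\ge1$, and let $L\in\N$. There
is a fully connected ReLU network with one input and $L$ layers of six neurons
in which one neuron of the last layer computes a function $\tilde\Gamma$ with
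$|\tilde\Gamma-\Gamma|\le c_4KL^{-p/2}$ on $[0,1]$.
\end{lemma}

\begin{pf}
Let $m\in\N$, $\nu=\lceil p\rceil$ and $d=2^\nu$. All estimates are on $[0,1]$.

\textit{Step 1: A maximum of polynomials.} For $j=1,\dots,m$ let $T_j$ be the
Taylor polynomial of $\Gamma$ of degree $q$ at $j/m$, so that
$|\Gamma(x)-T_j(x)|\le Km^{-p}|mx-j|^p$. Put
\[
P_j(x)=T_j(x)-Km^{-p}(mx-j)^d .
\]
Since $|y|^p\le1+y^d$ for real $y$, we have $P_j\le\Gamma+Km^{-p}$. For every
$x$ there is a $j$ with $|mx-j|\le1$, and for this $j$ we have
$P_j(x)\ge\Gamma(x)-2Km^{-p}$. As $\Gamma\ge0$, it follows that
\[
|\max\{0,P_1,\dots,P_m\}-\Gamma|\le2Km^{-p}.
\]
Let $y_i(x)=(x+i)/(d+1)\in[0,1]$. By Vandermonde's determinant,
$y_0^d,\dots,y_d^d$ is a basis of the polynomials of degree at most $d$.
Because $|P_j|\le3Km^d$, we get $P_j=\sum_{i=0}^da_{ij}y_i^d$ with
$|a_{ij}|\le c_5Km^d$.

\textit{Step 2: Squaring.} Let $\tau_r$ be the $r$-th iterate of the tent map
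$\tau(y)=2y-4\sigma(y-1/2)$ on $[0,1]$. Iterating the identity
$y-y^2=\frac14\tau(y)+\frac14(\tau(y)-\tau(y)^2)$ gives
\[
\sq(y):=y-\sum_{r=1}^m4^{-r}\tau_r(y)
=y^2+4^{-m}\big(\tau_m(y)-\tau_m(y)^2\big).
\]
So $\sq$ maps $[0,1]$ into itself, and $|\sq(y)-z^2|\le4^{-m}+2|y-z|$. Its
$\nu$-th iterate $\sq_\nu$ therefore satisfies $|\sq_\nu(y)-y^d|\le d\,4^{-m}$.
Put
\[
\tilde P_j=\sum_{i=0}^da_{ij}\sq_\nu(y_i),\qquad
\tilde\Gamma=\max\{0,\tilde P_1,\dots,\tilde P_m\}.
\]
Then $|\tilde\Gamma-\Gamma|\le2Km^{-p}+c_5d(d+1)Km^d4^{-m}\le c_6Km^{-p}$.

\textit{Step 3: The network.} We compute $\tilde\Gamma(x)$ with six registers
$\mathtt{x},\mathtt{y},\mathtt{z},\mathtt{tmp},\mathtt{sum},\mathtt{max}$, which
initially hold $x,0,\dots,0$. To replace $\mathtt{y}$ by $\sq(\mathtt{y})$,
execute $\mathtt{z}\leftarrow\mathtt{y}$ and then, for $r=1,\dots,m$,
\[
\mathtt{tmp}\leftarrow\sigma(\mathtt{z}-1/2),\qquad
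\mathtt{z}\leftarrow2\,\mathtt{z}-4\,\mathtt{tmp},\qquad
\mathtt{y}\leftarrow\mathtt{y}-4^{-r}\mathtt{z}.
\]
The whole program executes the following for $j=1,\dots,m$:
\begin{align*}
&\mathtt{sum}\leftarrow0;\\
&\text{for }i=0,\dots,d:\quad\mathtt{y}\leftarrow y_i(\mathtt{x}),\quad
\nu\text{ times }\mathtt{y}\leftarrow\sq(\mathtt{y}),\quad
\mathtt{sum}\leftarrow\mathtt{sum}+a_{ij}\,\mathtt{y};\\
&\mathtt{tmp}\leftarrow\sigma(\mathtt{sum}-\mathtt{max}),\quad
\mathtt{max}\leftarrow\sigma(\mathtt{max}+\mathtt{tmp}).
\end{align*}
It ends with $\mathtt{max}=\tilde\Gamma(x)$ after at most $c_7m^2$
instructions. Each instruction overwrites one register by $a$ or $\sigma(a)$,
where $a$ is an affine function of the registers.

One instruction takes one layer, if each neuron holds its register plus a shift
that does not depend on $x$. Indeed, $a$ is then an affine function of the
previous layer. The value $\sigma(a)$ is a neuron with shift zero. The value
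$a$, being continuous in $x\in[0,1]$, is stored as $\sigma(a+\beta)=a+\beta$
with a large constant $\beta$. The other five stored values are nonnegative, so
$\sigma$ copies them. The register $\mathtt{max}$ always has shift zero.

If $L\ge c_7$, take $m=\lfloor\sqrt{L/c_7}\rfloor$ and let the remaining layers
copy. If $L<c_7$, the zero network has error at most
$1\le c_7^{p/2}KL^{-p/2}$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{approx}]
In the first of the $t$ CNNs set $\bW^{(r)}_\bj=0$ for all $\bj\neq0$. Then
\eqref{conv} applies one and the same fully connected network to every pixel.
Since $k_1,\dots,k_L\ge6$, we may take the network of Lemma~\ref{uni} for the
function $\Gamma$ of Lemma~\ref{pixel}. Let $\bw_{out}$ select the channel
holding $\tilde\Gamma$, and let $g_{net}$ copy its first input, which is
nonnegative. This gives
$\bar f(\bx)=\max_{\bu\in G_{\lambda,B}}\tilde\Gamma(x_\bu)$, and the two
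lemmas yield the assertion.
\end{pf}

\subsection{A bound on the number of rounded outputs}
Let $Q(z)$ be obtained by clipping $z\in\R$ to $[0,1]$ and rounding down to a
multiple of $1/(2n)$. Then
\begin{equation}\label{round}
Q(z)\ge\tfrac12\iff z\ge\tfrac12,\qquad\text{and}\qquad
|y-Q(z)|^2\le|y-z|^2+\tfrac1n\quad(y\in\{0,1\}).
\end{equation}
Let $N$ be the maximum, over $\bx_1,\dots,\bx_n\in[0,1]^{G_\lambda}$, of the
number of vectors $(Q(f(\bx_i)))_{i\le n}$ with $f\in\F$.

\begin{lemma}\label{count}
We have $\log(2N)\lesssim L^2\log(n\lambda)$.
\end{lemma}

\begin{pf}
A function in $\F$ is given by $W\lesssim L$ weights. Fix $\bx_1,\dots,\bx_n$
and compute its $n$ rounded outputs simultaneously in
$D=L+L_{net}+2\lesssim L$ stages: the convolutional layers, the pooling, the
hidden layers of $g_{net}$, and the rounded affine output. Every stage has the
same form. First a list of at most $U\lesssim n\lambda^2$ numbers is formed,
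each of which is a constant or a sum of weights and of products of one weight
with one result of the previous stage (a pixel, in the first stage). Then the
results are selected from the list by a rule that depends only on how the list
is ordered. Indeed, $\sigma$ compares with $0$, pooling selects a largest
entry, and $Q$ compares with the constants $j/(2n)$, $j=0,\dots,2n$.

We claim that the weight space $\R^W$ splits into at most $(11U^2D)^{Wr}$ sets,
on each of which all results of stage $r$ are polynomials in the weights of
degree at most $r$. This is clear for $r=0$. On a set belonging to stage $r<D$,
the entries of the next list are polynomials of degree at most $r+1$. By (F1),
the signs of their pairwise differences split this set into at most
$(11U^2D)^W$ parts. On each part the order, and hence the selection, is fixed.
This proves the claim.

The last stage selects constants, so $N\le(11U^2D)^{WD}$. The lemma follows
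because $D\lesssim L\lesssim n$.
\end{pf}

\subsection{Proof of Theorem \ref{main}}
Let $\HH=\{Q\circ f\circ g_\lambda:f\in\F\}$. With $\bar f$ from
Lemma~\ref{approx} put
\[
\hat\eta=Q\circ\eta_n\circ g_\lambda\in\HH,\qquad
\bar\eta=\bar f\circ g_\lambda,\qquad
\delta=\sup_{\phi\in A}|\bar\eta(\phi)-\eta(\phi)|,\qquad
\rho=\sqrt{\frac{2\log(2N)}{n}}\ge\frac1{\sqrt n}.
\]
We identify a function with the vector of its values at $\Phi_1,\dots,\Phi_n$,
and write $\mathbf{Y}=(Y_i)_{i\le n}$,
$\langle\bu,\bv\rangle_n=\frac1n\sum_iu_iv_i$ and
$\|\bu\|_n^2=\langle\bu,\bu\rangle_n$. Let
\[
Z=\max_{\chi\in\HH}
\frac{|\langle\mathbf{Y}-\eta,\chi-\bar\eta\rangle_n|}{\|\chi-\bar\eta\|_n}
\qquad(0/0=0).
\]
Applying (F2) conditionally on $\Phi_1,\dots,\Phi_n$ gives $\EXP Z\le\rho$.

By \eqref{ls} and \eqref{round},
$\|\mathbf{Y}-\hat\eta\|_n^2\le\|\mathbf{Y}-\bar\eta\|_n^2+1/n$. Expanding the
square and using $\|\eta-\bar\eta\|_n\le\delta$, we get almost surely
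\[
\|\hat\eta-\bar\eta\|_n^2
\le2\langle\mathbf{Y}-\bar\eta,\hat\eta-\bar\eta\rangle_n+\frac1n
\le2(Z+\delta)\|\hat\eta-\bar\eta\|_n+\frac1n .
\]
Hence $\|\hat\eta-\bar\eta\|_n\le2Z+2\delta+n^{-1/2}$, and
$\EXP\|\hat\eta-\eta\|_n\le3\delta+3\rho$. Now (F3) and (F2), applied to the
$[0,1]$-valued functions $|\chi-\eta|$ with $\chi\in\HH$, give
\[
\EXP|\hat\eta(\Phi)-\eta(\Phi)|
\le\EXP\,\frac1n\sum_{i=1}^n|\hat\eta(\Phi_i)-\eta(\Phi_i)|+2\rho
\le3\delta+5\rho .
\]

Given $\Phi$ and the data, a classifier errs with probability
$\min\{\eta(\Phi),1-\eta(\Phi)\}$ if it agrees with
$\IND_{\{\eta(\Phi)\ge1/2\}}$, and with a probability larger by
$|2\eta(\Phi)-1|$ otherwise. So the minimal risk is at least
$\EXP\min\{\eta(\Phi),1-\eta(\Phi)\}$. By \eqref{round} we have
$f_n(g_\lambda(\Phi))=\IND_{\{\hat\eta(\Phi)\ge1/2\}}$, so disagreement implies
$|\eta(\Phi)-1/2|\le|\hat\eta(\Phi)-\eta(\Phi)|$. With Lemmas~\ref{approx}
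and~\ref{count} we conclude that
\[
\mathcal{E}(f_n)\le2\,\EXP|\hat\eta(\Phi)-\eta(\Phi)|\le6\delta+10\rho
\lesssim\epsilon_\lambda+L^{-p/2}+L\sqrt{\frac{\log(n\lambda)}{n}} .
\]
Since $n^{1/(p+2)}\lesssim L\lesssim n^{1/(p+2)}$, this proves \eqref{new}.
Finally, $\lambda\ge3$ and $n\ge2$ imply
$\log(n\lambda)\le\log(\lambda)(1+\log n)\le8\log(\lambda)(\log n)^4$. Together
with $\epsilon_\lambda\le\sqrt{\epsilon_\lambda}$ and
$\sqrt{8x}+\sqrt y\le3\sqrt{x+y}$, this gives \eqref{old}.\hfill$\Box$

\end{document}
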